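\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SUPPORTED}{\textsf{SUPPORTED}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Exact Worst-Case Bound for Recurrent MIS\\ with Private Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the recurrent maximal independent set (MIS) problem in the \SUPPORTED{} model, where a fixed network is preprocessed at will and an MIS is then requested for one subgraph after another. Agrawal, Augustine, Peleg and Ramachandran solve it by storing a proper $\chi$-coloring and serving the color classes in turn. Counted exactly, this takes $\chi-1$ rounds when an instance is a set of client vertices, and $\chi-2$ rounds when it is a set of edges.

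Our main contribution is that, in the worst case, private randomness cannot save even one of these rounds. For every $\chi\ge2$ we construct a network with chromatic number $\chi$ and $2^{O(\chi^2\log\chi)}$ vertices on which every faster algorithm, whatever its preprocessing, succeeds on some instance with probability less than $1/\chi$. This gives the exact worst-case complexity for $\chi$ up to $\Theta(\sqrt{\log n/\log\log n})$. The earlier randomized lower bound of Balliu et al.\ [PODC'24] is tight up to a constant factor, and only for $\chi=O(\log\log n/\log\log\log n)$. Our bound also holds for quantum algorithms that start without shared randomness or entanglement.

The lower bound applies even to algorithms that output an independent set dominating each client with probability just $1/\chi$. Our second contribution is that in this stronger form it cannot be extended to shared randomness. With shared coins, probability $1/\chi$ is attained without communication, and any constant probability below $1$ in $O(\log\chi\log\log\chi)$ rounds.
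\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

One of the oldest devices in distributed graph algorithms is to use a proper coloring as a schedule. To find a maximal independent set (MIS), one goes through the colors in order, and each vertex joins the set at its turn unless a neighbor has already joined. The device is especially attractive in a static network on which the same problem must be solved many times. A coloring of the network is also a coloring of all its subgraphs, so an optimal one can be computed once and stored.

Agrawal, Augustine, Peleg and Ramachandran \cite[Theorem 5.5]{AAPR} observed in this way that the recurrent MIS problem takes at most $\chi$ rounds on a network of chromatic number $\chi$. The schedule looks wasteful, as only one color class works at a time, and randomization is the natural remedy. Indeed, with respect to the maximum degree $\Delta$ it helps exponentially: a given vertex is dominated with probability $1/2$ after $O(\log\Delta)$ rounds \cite{Gha}. One might therefore hope to replace $\chi$ by $O(\log\chi)$, perhaps at the price of an additive $\mathrm{poly}(\log\log n)$ term.

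We show that with private coins no such improvement exists. On suitable networks, the schedule cannot be shortened at all.

\subsection{Recurrent MIS Problems}

We use two of the types of recurrent instances discussed in \cite{AAPR}. In both, the network $G=(V,E)$ is fixed and all its edges are available for communication.

\paragraph{Client MIS.} An instance is a set $C\subseteq V$ of \emph{clients}, and an MIS of the induced subgraph $G[C]$ is required. A vertex is told only whether it is a client. This is the partial client set variant of MIS.

\paragraph{Sub-graph MIS.} An instance is a set $E'\subseteq E$, and an MIS of $(V,E')$ is required. A vertex is told which of its edges lie in $E'$.

\medskip
The second type reveals more at the start, and in the worst case this turns out to be worth exactly one round.

\subsection{The \SUPPORTED{} model}\label{ss:model}

An algorithm in the \SUPPORTED{} model \cite{SS} has a \emph{preprocessing stage}, which may store any information about $G$ at any vertex, and an \emph{online stage}, which solves an instance in synchronous rounds. In our lower bounds, storage, message size and local computation are unrestricted.

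An algorithm with \emph{private randomness} gives each vertex an independent random string in the online stage. An algorithm with \emph{shared randomness} has, in addition, a random string that all vertices can read and that is independent of the instance. Coins tossed during preprocessing and hidden from whoever chooses the instance count as shared randomness.

Our main lower bound uses just two properties of an algorithm. Let $B_G(v,T)$ be the set of vertices within distance $T$ of $v$.

\begin{definition}[Local procedure]\label{def:local}
A \emph{$T$-local procedure} on $G$ assigns to every client set $C$ a random set $I(C)\subseteq C$ such that
\begin{enumerate}
\item[(L1)] for every vertex $v$, $\Pr[v\in I(C)]$ depends on $C$ only through $C\cap B_G(v,T)$;
\item[(L2)] for every $C$ and all $u,v$ at distance more than $2T$, the events $u\in I(C)$ and $v\in I(C)$ are independent.
\end{enumerate}
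\end{definition}

An algorithm with private randomness and at most $T$ rounds is a $T$-local procedure, because the output of $v$ is a function of the inputs and coins in $B_G(v,T)$. The same holds for a quantum algorithm whose vertices start in a product state: the output of $v$ is produced by the part of the computation that originates in $B_G(v,T)$, and disjoint parts are independent (see \cite{Akbari}).

\subsection{Our Contributions}

In Section \ref{sec:upper} we count the rounds of the algorithm of \cite{AAPR} exactly. It takes $\chi-1$ rounds for Client MIS and $\chi-2$ rounds for Sub-graph MIS.

In Section \ref{sec:threshold} we introduce a relaxation of MIS on edge-labelled trees, called a \emph{threshold labelling}, and prove a deterministic lower bound for it by a short round elimination argument. It follows that both round counts are optimal for deterministic algorithms on a network with $2^{O(\chi\log\chi)}$ vertices (Theorem \ref{thm:det}).

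In Section \ref{sec:private} we prove the main result (Theorem \ref{thm:main}). Both round counts are optimal for algorithms with private randomness, on a network with $2^{O(\chi^2\log\chi)}$ vertices and maximum degree $2^{O(\chi\log\chi)}$. The idea is to replace each vertex by a large independent set, and each edge by an expander whose degree is exponential in the label of the edge. The fraction of such a set that joins the MIS is concentrated, so it behaves like a deterministic output. The rounded logarithms of these fractions form a threshold labelling.

The table compares the lower bounds for Sub-graph MIS on $n$-vertex networks.

\begin{center}
\small
\begin{tabular}{llll}
\hline
Algorithms & Rounds & For $\chi$ up to order & Source\\
\hline
deterministic & $\Omega(\chi)$ & $\log n/\log\log n$ & \cite{BBBO}\\
deterministic & $\chi-2$ & $\log n/\log\log n$ & Corollary \ref{cor:exact}\\
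randomized, error $1/n$ & $\Omega(\chi)$ & $\log\log n/\log\log\log n$ & \cite{BBBO}\\
private coins, error $1/2$ & $\chi-2$ & $\sqrt{\log n/\log\log n}$ & Corollary \ref{cor:exact}\\
\hline
\end{tabular}
\end{center}

Finally, in Section \ref{sec:shared} we consider the easier task of finding an independent set that dominates each client with probability $1/2$. On our networks it still takes $\chi-1$ rounds with private randomness, whereas $O(\log\chi\log\log\chi)$ rounds suffice with shared randomness.

\subsection{Related Work}

The \SUPPORTED{} model is due to Schmid and Suomela \cite{SS}. Its power was studied further by Foerster et al.\ \cite{FHSS} and by Agrawal et al.\ \cite{AAPR}.

\textbf{MIS with preprocessing.} The closest work is that of Balliu, Boudier, Brandt and Olivetti \cite{BBBO}, who took up the question of Agrawal et al.\ whether the $\chi$-round bound can be improved. Their Theorem 1.7 gives networks of degree $\Delta$ and chromatic number $\chi=\Theta(\Delta/\log\Delta)$ on which Sub-graph MIS needs $\Omega(\min\{\chi,\log_\Delta n\})$ rounds deterministically and $\Omega(\min\{\chi,\log_\Delta\log n\})$ rounds with randomization. They conclude that the bound cannot be improved asymptotically, at least for deterministic algorithms. Their randomized bound is obtained by derandomization, which requires $n$ to be doubly exponential in $\chi$. Our networks are exponentially smaller, but have exponentially larger degree (see Remark \ref{rem:size}).

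\textbf{MIS without preprocessing.} In the \LOCAL{} model, $O(\log n)$ randomized rounds suffice \cite{ABI,Luby}. Kuhn, Moscibroda and Wattenhofer \cite{KMW} proved a randomized lower bound of $\Omega(\sqrt{\log n/\log\log n})$. Khoury and Schild raised it to $\Omega(\sqrt{\log n})$ \cite{KS25} (see also \cite{BdO}) and then to $\Omega(\log n/\log\log n)$ \cite{KS26}. These proofs use line graphs or clique blow-ups, and they do not treat graphs supplied with a coloring by few colors. We do not improve the dependence on $n$ in \LOCAL. Lower bounds linear in $\Delta$ were proved in \cite{BBHORS,BBKO}; for randomized algorithms they also require doubly exponential $n$.

\textbf{Techniques.} Round elimination was developed in \cite{BFH,Brandt} and carried over to the \SUPPORTED{} model in \cite{SO,BBBO}. The idea that an eliminated round of MIS is paid for with one more color comes from Balliu, Brandt, Kuhn and Olivetti \cite{BBKO}. Our extra colors are checked on a single edge label each, as in the sinkless coloring problem of \cite{BFH}. Our base graph is a $\chi$-partite version of the edge-labelled ID graphs of Brandt et al.\ \cite{BCG}, which go back to the method of Marks \cite{Marks}. Geometrically growing degrees are a feature of the construction in \cite{KMW}, and Balliu, Ghaffari, Kuhn and Olivetti \cite{BGKO} combined them with a count of how many vertices a sparse independent set can dominate. To our knowledge, the threshold problem and its use for passing from randomized to deterministic algorithms are new.

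\section{MIS by Color Classes}\label{sec:upper}

A set $I$ \emph{dominates} a vertex $v$ if it contains $v$ or a neighbor of $v$. We write $[k]=\{1,\dots,k\}$. We begin by relating the two types of instances.

\begin{claim}\label{clm:reduction}
A $T$-round algorithm for Sub-graph MIS on $G$ yields a $(T+1)$-round algorithm for Client MIS on $G$, with at least the same worst-case success probability.
\end{claim}

\begin{proof}
In one round every vertex learns which of its neighbors are clients. Run the given algorithm with $E'=E(G[C])$ and intersect its output with $C$.
\end{proof}

The next theorem is Theorem 5.5 of \cite{AAPR}, with the unneeded rounds removed.

\begin{theorem}\label{thm:upper}
On a $\chi$-colorable network, Client MIS can be solved deterministically in $\chi-1$ rounds. If $\chi\ge2$, Sub-graph MIS can be solved deterministically in $\chi-2$ rounds.
\end{theorem}

\begin{proof}
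\textbf{Preprocessing Stage.} Fix a proper $\chi$-coloring. Each vertex stores its own color and the colors of its neighbors.

\textbf{Online Stage.} A vertex of the instance joins the set if and only if none of its neighbors in the instance with a smaller color has joined. It announces its decision in the following round. In Client MIS, color $1$ decides at once, so color $i$ decides after $i-1$ rounds. In Sub-graph MIS, color $2$ also decides at once, since all vertices of color $1$ join. Hence color $i\ge2$ decides after $i-2$ rounds.
\end{proof}

\section{Threshold Labellings}\label{sec:threshold}

Throughout Sections \ref{sec:threshold} and \ref{sec:private}, fix $\chi\ge2$ and let $L=\chi-1$.

\subsection{The Base Graph}

We use the deletion method of Erd\H{o}s \cite{Erdos}.

\begin{lemma}\label{lem:base}
There are a simple graph $H$ with $2^{O(\chi\log\chi)}$ vertices and a labelling $\lambda:E(H)\to[L]$ such that
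\begin{enumerate}
\item[(H1)] $H$ has chromatic number $\chi$;
\item[(H2)] $H$ has no cycle of length at most $2L+1$;
\item[(H3)] for every $g:V(H)\to[L]$ there is an edge $xy$ with $g(x)=g(y)=\lambda(xy)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=12L^3\chi$, $m=8a^{2L+2}$ and $q=12L^2/m$. Take $\chi$ disjoint parts with $m$ vertices each. Independently for each pair of vertices in different parts, place an edge with probability $Lq$ and give it a uniformly random label from $[L]$.

Fix a label $\ell$ and subsets $A,B$ of two different parts with $|A|,|B|\ge m/(2L)$. The probability that no edge of label $\ell$ joins $A$ to $B$ is at most $\exp(-qm^2/(4L^2))=e^{-3m}$. There are at most $L\chi^2 4^m$ choices of $\ell,A,B$. So with probability more than $3/4$, such an edge exists for every choice.

The expected number of cycles of length $k$ is at most $(\chi m\cdot Lq)^k=a^k$, and the sum of these bounds over $k\le 2L+1$ is at most $m/8$. So with probability at least $3/4$ there are at most $m/2$ cycles of length at most $2L+1$.

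Fix an outcome with both properties, and obtain $H$ by deleting a vertex from each of these cycles. Then (H2) holds and every part keeps at least $m/2$ vertices. Given $g$, each part has a value that $g$ takes on at least $m/(2L)$ of its vertices. There are $L+1$ parts, so two of them have the same such value $\ell$. An edge of label $\ell$ joins the two corresponding subsets, which proves (H3). Finally, $H$ is $\chi$-partite, and by (H3) it has no proper $L$-coloring.
\end{proof}

\subsection{Lower Bound for Threshold Labellings}

By (H2), every ball of radius $L$ in $H$ induces a tree. All our instances lie inside such balls.

\begin{definition}[View]
For $0\le r\le L$, an \emph{$r$-view at $x$} is a subtree of $H$, rooted at $x$ and of depth at most $r$, in which edges with a common endpoint have different labels. For a view $P$ and a vertex $y$ of $P$, we write $P[y,r]$ for the $r$-view at $y$ formed by the vertices within distance $r$ of $y$ in $P$.
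\end{definition}

A vertex of a view need not have an edge of every label. In particular, a single vertex is an $r$-view for every $r$.

\begin{definition}[Threshold labelling]
Let $P$ be a view at $x$, and suppose that $x$ and each of its neighbors $y$ in $P$ have \emph{thresholds} $h_x,h_y\in\{0,1,\dots,L,\infty\}$.
\begin{itemize}
\item An edge $xy$ of $P$ is a \emph{conflict} if $h_x<\lambda(xy)$ and $h_y<\lambda(xy)$.
\item The root $x$ is \emph{served} if $P$ has an edge $xy$ with $h_y\le\lambda(xy)$.
\end{itemize}
The thresholds are \emph{valid at $x$} if no edge at $x$ is a conflict, and moreover $h_x=0$ or $x$ is served.
\end{definition}

If only the values $0$ and $\infty$ are used, these are the conditions for the vertices of threshold $0$ to form an MIS. The other values make the problem easier: a vertex of threshold $\ell$ serves its neighbor along label $\ell$ without any risk of a conflict on that edge. We show that this freedom does not help.

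\begin{theorem}\label{thm:threshold}
Let $h$ be any function from $(L-1)$-views to $\{0,1,\dots,L,\infty\}$. There is an $L$-view $P$, with root $x$, for which the thresholds $h_y=h(P[y,L-1])$ are not valid at $x$.
\end{theorem}

We reduce the radius one step at a time. In exchange, a vertex that is not served may \emph{claim} a label, provided that its neighbor along that label does not claim it too. Each step makes one more label available.

\begin{definition}[Rule]
For $0\le r\le L-1$, an \emph{$r$-rule} is a pair $(h,g)$ of functions on $r$-views, with values in $\{0,\dots,L,\infty\}$ and $\{0,\dots,L-r\}$ respectively, that has the following property. For every $(r+1)$-view $P$, with root $x$, the values $h_y=h(P[y,r])$ and $g_y=g(P[y,r])$ satisfy
\begin{enumerate}
\item[(R1)] no edge $xy$ of $P$ is a conflict;
\item[(R2)] no edge $xy$ of $P$ has $g_x=g_y=\lambda(xy)$;
\item[(R3)] if $g_x=0$, then $x$ is served.
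\end{enumerate}
\end{definition}

\subsubsection*{Extensions of a view}

Let $1\le r\le L-1$, and let $\rho$ be an $(r-1)$-view at $x$. The \emph{$\ell$-branch} of a view at $x$ is the set of vertices whose path from $x$ starts with an edge of label $\ell$. An \emph{$\ell$-extension} of $\rho$ is an $r$-view $\eta$ at $x$ with $\eta[x,r-1]=\rho$, all of whose vertices at depth $r$ lie in the $\ell$-branch. We regard $\ell$ as part of the data. Note that $\rho$ itself is an $\ell$-extension for every $\ell$.

Different branches can be extended independently. Hence the $r$-views $\tau$ at $x$ with $\tau[x,r-1]=\rho$ correspond bijectively, by taking unions, to the tuples $(\eta_1,\dots,\eta_L)$ in which $\eta_\ell$ is an $\ell$-extension of $\rho$. We write $\tau=(\eta_1,\dots,\eta_L)$ and call $\tau$ a \emph{completion} of each $\eta_\ell$.

Call an $\ell$-extension $\eta$ \emph{linked} if it has an edge $xy$ of label $\ell$ at the root. In that case, every vertex on the side of $x$ is within distance $r-1$ of $x$, and every vertex on the side of $y$ is within distance $r-1$ of $y$. This description is symmetric in $x$ and $y$. So the same tree rooted at $y$ is a linked $\ell$-extension of $\eta[y,r-1]$. We denote it by $\bar\eta$, and note that $\bar{\bar\eta}=\eta$.

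\begin{observation}\label{obs:glue}
Let $\tau=(\eta_1,\dots,\eta_L)$ be an $r$-view at $x$. For some of the labels $\ell$ for which $\eta_\ell$ is linked, by an edge $xy_\ell$, choose a completion $\sigma_\ell$ of $\bar\eta_\ell$. Then there is an $(r+1)$-view $P$ at $x$ with $P[x,r]=\tau$ and $P[y_\ell,r]=\sigma_\ell$ for all these $\ell$.
\end{observation}

\begin{proof}
Let $P$ be the union of $\tau$ and the chosen views. It is connected and lies in $B_H(x,r+1)$, so it is a tree. The vertices that $\sigma_\ell$ adds to $\tau$ lie in the $\ell$-branch at depth $r+1$. All edges of $P$ at their parents belong to $\sigma_\ell$, so $P$ is a view. The added vertices are at distance $r+1$ from $x$ and $r+2$ from its other neighbors, which gives the stated equalities.
\end{proof}

\subsubsection*{Eliminating one round}

\begin{lemma}\label{lem:step}
Let $1\le r\le L-1$. If there is an $r$-rule, then there is an $(r-1)$-rule.
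\end{lemma}

\begin{proof}
Let $(h,g)$ be an $r$-rule and put $j=L-r$. Call an $\ell$-extension $\eta$ \emph{giving} if it is linked and every completion $\tau$ of $\eta$ has $h(\tau)\le\ell$. Call it \emph{receiving} if it is linked and $\bar\eta$ is giving.

\begin{claim}\label{clm:mustclaim}
If none of $\eta_1,\dots,\eta_L$ is receiving, then $\tau=(\eta_1,\dots,\eta_L)$ has $g(\tau)\in[j]$.
\end{claim}

\begin{proof}
For every linked $\eta_\ell$, the extension $\bar\eta_\ell$ is not giving, so it has a completion $\sigma_\ell$ with $h(\sigma_\ell)>\ell$. The root of the view given by Observation \ref{obs:glue} is not served. Thus $g(\tau)\ne0$ by (R3).
\end{proof}

Let $\rho$ be an $(r-1)$-view. Call a label $\ell\in[j]$ \emph{available} to $\rho$ if every $\ell$-extension of $\rho$ that is not receiving has a completion $\tau$ with $g(\tau)=\ell$. Define
\[
h'(\rho)=\min\{\ell\in[L] : \rho \text{ has a giving $\ell$-extension}\},
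\]
where $\min\emptyset=\infty$, and
\[
g'(\rho)=
\begin{cases}
j+1 & \text{if } h'(\rho)\le j,\\
\text{the least available label} & \text{if } h'(\rho)>j \text{ and some label is available},\\
0 & \text{otherwise.}
\end{cases}
\]
The values of $g'$ lie in $\{0,\dots,L-(r-1)\}$, as required.

To verify the three conditions for $(h',g')$, let $\tau=(\eta_1,\dots,\eta_L)$ be an $r$-view at $x$. Write $\rho_y=\tau[y,r-1]$ for $y=x$ and for the neighbors $y$ of $x$. If $xy$ is an edge of $\tau$ with label $\ell$, then $\eta_\ell$ is an $\ell$-extension of $\rho_x$, and $\bar\eta_\ell$ is an $\ell$-extension of $\rho_y$.

\medskip\noindent\textbf{Condition (R1).}
Suppose that $xy$ has label $\ell$ and that $h'(\rho_x),h'(\rho_y)<\ell$. Then $\rho_x$ has a giving $k$-extension for some $k<\ell$. Since $k\ne\ell$, this extension and $\eta_\ell$ have a common completion, and its threshold under $h$ is at most $k<\ell$. In the same way, $\bar\eta_\ell$ has a completion with threshold less than $\ell$. By Observation \ref{obs:glue}, these two completions occur at $x$ and $y$ in one $(r+1)$-view. This contradicts (R1) for $(h,g)$.

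\medskip\noindent\textbf{Condition (R2).}
Suppose that $xy$ has label $\ell$ and that $g'(\rho_x)=g'(\rho_y)=\ell$. If $\ell=j+1$, then $h'(\rho_x),h'(\rho_y)\le j<\ell$, which we have just excluded. So $\ell\le j$, and $h'(\rho_x),h'(\rho_y)>j\ge\ell$. Hence neither $\eta_\ell$ nor $\bar\eta_\ell$ is giving, and therefore neither is receiving. The label $\ell$ is available to both $\rho_x$ and $\rho_y$, so both $\eta_\ell$ and $\bar\eta_\ell$ have completions on which $g$ equals $\ell$. By Observation \ref{obs:glue}, this contradicts (R2) for $(h,g)$.

\medskip\noindent\textbf{Condition (R3).}
Suppose that $g'(\rho_x)=0$ and that $x$ is not served under $h'$. If some $\eta_\ell$ were receiving, then the neighbor $y$ along label $\ell$ would have $h'(\rho_y)\le\ell$ and would serve $x$. So no $\eta_\ell$ is receiving. No label is available to $\rho_x$, so for every $\ell\in[j]$ there is an $\ell$-extension $\zeta_\ell$ of $\rho_x$ that is not receiving and has no completion on which $g$ equals $\ell$. Consider
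\[
\tau^*=(\zeta_1,\dots,\zeta_j,\eta_{j+1},\dots,\eta_L).
\]
By Claim \ref{clm:mustclaim}, $g(\tau^*)=\ell$ for some $\ell\in[j]$. But $\tau^*$ is a completion of $\zeta_\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Suppose that $h$ gives valid thresholds at the root of every $L$-view. Put $g(\tau)=1$ if $h(\tau)=0$, and $g(\tau)=0$ otherwise. Then $(h,g)$ is an $(L-1)$-rule. Indeed, (R1) and (R3) restate validity, and an edge violating (R2) would be a conflict of label $1$.

Applying Lemma \ref{lem:step} $L-1$ times gives a $0$-rule $(h^0,g^0)$. A $0$-view is just a vertex of $H$. By (R3), applied to the $1$-view with the single vertex $x$, we have $g^0(x)\in[L]$ for every $x$. By (H3) there is an edge $xy$ with $g^0(x)=g^0(y)=\lambda(xy)$. The $1$-view consisting of this edge violates (R2).
\end{proof}

\subsection{Lower Bound for Deterministic MIS}

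The following observation connects views with client sets.

\begin{observation}\label{obs:induced}
Let $P$ be an $L$-view at $x$. Then $P$ is an induced subgraph of $H$. If $y$ is $x$ or a neighbor of $x$ in $P$, then $V(P)\cap B_H(y,L-1)=V(P[y,L-1])$.
\end{observation}

\begin{proof}
The ball $B_H(x,L)$ induces a tree. This tree contains $P$ as a subtree, and it contains every path of length at most $L-1$ that starts at $y$.
\end{proof}

\begin{theorem}\label{thm:det}
For every $\chi\ge2$ there is a network with chromatic number $\chi$ and $2^{O(\chi\log\chi)}$ vertices on which every deterministic algorithm for Client MIS, with arbitrary preprocessing, needs $\chi-1$ rounds. This holds even if the clients induce a tree of maximum degree at most $\chi-1$.
\end{theorem}

\begin{proof}
Consider an algorithm on $H$ with at most $\chi-2=L-1$ rounds. For an $(L-1)$-view $\tau$, let $h(\tau)=0$ if the root of $\tau$ joins the output on the client set $V(\tau)$, and let $h(\tau)=\infty$ otherwise. Take $P$ and $x$ from Theorem \ref{thm:threshold}, and run the algorithm on the client set $V(P)$. By Observation \ref{obs:induced}, each vertex $y$ equal or adjacent to $x$ in $P$ joins exactly when $h_y=0$. The thresholds are not valid at $x$, so either $x$ and a neighbor both join, or $x$ is not dominated.
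\end{proof}

\section{MIS with Private Randomness}\label{sec:private}

We now prove the main result. The parameter $K$ controls the success probability, and the statements in the introduction are the case $K=\chi$.

\begin{theorem}\label{thm:main}
For all integers $K\ge\chi\ge2$ there is a network $G$ with chromatic number $\chi$, maximum degree $K^{O(\chi)}$ and $K^{O(\chi^2)}$ vertices that has the following property. For every $(\chi-2)$-local procedure on $G$, there is a client set $C$ such that
\begin{enumerate}
\item[(a)] $I(C)$ is independent with probability less than $1/K$, or
\item[(b)] some fixed client is dominated by $I(C)$ with probability less than $1/K$.
\end{enumerate}
In particular, with arbitrary preprocessing and private randomness, every algorithm on $G$ that uses fewer than $\chi-1$ rounds for Client MIS, or fewer than $\chi-2$ rounds for Sub-graph MIS, succeeds on some instance with probability less than $1/K$.
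\end{theorem}

\subsection{The Network}

We need a standard fact about random bipartite graphs.

\begin{lemma}\label{lem:expander}
Let $0<\theta\le1$, and let $d,N$ be positive integers with $d\theta>2\ln(e/\theta)$. There is a bipartite graph with $N$ vertices on each side and maximum degree at most $d$, in which any two sets of size at least $\theta N$ on opposite sides are joined by an edge.
\end{lemma}

\begin{proof}
Take the union of $d$ independent, uniformly random perfect matchings, and let $s=\lceil\theta N\rceil$. One matching has no edge between two given sets of size $s$ with probability at most $(1-s/N)^s\le e^{-\theta s}$. There are $\binom Ns^2\le(e/\theta)^{2s}$ pairs of such sets, and $(e/\theta)^{2s}e^{-d\theta s}<1$.
\end{proof}

Let $H$ and $\lambda$ be as in Lemma \ref{lem:base}. Define densities and degrees by
\[
\theta_\ell=K^{-2-10\ell}\quad(0\le\ell\le L),\qquad d_\ell=K^{10\ell}\quad(1\le\ell\le L),
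\]
and let
\[
D=|V(H)|\cdot d_L,\qquad M=(D+1)^{2\chi},\qquad N=K^{10\chi}M.
\]
For $\ell\in[L]$ and $\theta=\theta_{\ell-1}/2$ we have
\[
d_\ell\theta=K^8/2\ge32K^2
\qquad\text{and}\qquad
2\ln(e/\theta)=2\ln\bigl(2eK^{10\ell-8}\bigr)\le20\ell\ln K\le20K^2 .
\]
So Lemma \ref{lem:expander} gives a bipartite graph $X_\ell$, with sides of size $N$ and maximum degree at most $d_\ell$, in which any two sets of size at least $\theta_{\ell-1}N/2$ on opposite sides are joined by an edge.

The network $G$ has an independent set $V_x$ of $N$ vertices, called a \emph{block}, for every vertex $x$ of $H$. For every edge $xy$ of $H$, it has a copy of $X_{\lambda(xy)}$ between $V_x$ and $V_y$. There are no other edges.

The maximum degree of $G$ is at most $D=K^{O(\chi)}$, and $G$ has $|V(H)|\cdot N=K^{O(\chi^2)}$ vertices. Every ball of radius $2\chi$ has at most $M$ vertices. The map that sends $V_x$ to $x$ takes edges to edges. Consequently $G$ is $\chi$-colorable, and the distance in $G$ between a vertex of $V_x$ and a vertex of $V_y$ is at least the distance between $x$ and $y$ in $H$.

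\subsection{Analysis}

Let $T=\chi-2=L-1$, and fix a $T$-local procedure on $G$. For a view $P$, let $C(P)$ be the union of the blocks $V_x$ with $x\in V(P)$. For a $T$-view $\tau$ at $y$, define
\[
p(\tau)=\frac{\E\,|I(C(\tau))\cap V_y|}{N},
\qquad
h(\tau)=\min\{\ell\in\{0,\dots,L\} : p(\tau)\ge\theta_\ell\},
\]
where again $\min\emptyset=\infty$. Although the procedure is random, $h$ is an ordinary function on $T$-views. Let $P$ be the $L$-view that Theorem \ref{thm:threshold} gives for $h$, and let $x$ be its root.

The hard client set is $C=C(P)$. Write $I=I(C)$. For $y=x$ and for each neighbor $y$ of $x$ in $P$, write
\[
Z_y=|I\cap V_y|,\qquad p_y=p(P[y,T]),\qquad h_y=h(P[y,T]).
\]

\begin{lemma}\label{lem:moments}
For each such $y$, we have $\E Z_y=p_yN$ and $\operatorname{Var}Z_y\le M\cdot\E Z_y$.
\end{lemma}

\begin{proof}
Let $v\in V_y$. The ball $B_G(v,T)$ meets only blocks $V_z$ with $z\in B_H(y,T)$. By Observation \ref{obs:induced}, the client sets $C(P)$ and $C(P[y,T])$ agree on these blocks. By (L1), $v$ joins the output with the same probability on both. Summing over $v$ gives the expectation.

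The variance is the sum, over $u,v\in V_y$, of the covariances of the events $u\in I$ and $v\in I$. By (L2), for each $u$ at most $M$ of these terms are nonzero. Each of them is at most $\Pr[u\in I]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The thresholds are not valid at $x$, which leaves two cases.

\medskip\noindent\textbf{Case (1):} Some edge $xy$ of $P$, with label $\ell$, is a conflict.

Then $h_x,h_y\le\ell-1$, so $p_x,p_y\ge\theta_{\ell-1}$. For $z\in\{x,y\}$, Lemma \ref{lem:moments} and Chebyshev's inequality give
\[
\Pr\Bigl[Z_z<\frac{\theta_{\ell-1}N}{2}\Bigr]
\le\frac{4M}{\E Z_z}
\le\frac{4M}{\theta_{\ell-1}N}
=4K^{10\ell-8-10\chi}
<\frac1{2K}.
\]
So with probability more than $1-1/K$, both $I\cap V_x$ and $I\cap V_y$ have size at least $\theta_{\ell-1}N/2$. In that event they are joined by an edge of the copy of $X_\ell$. Thus (a) holds.

\medskip\noindent\textbf{Case (2):} $h_x>0$ and $x$ is not served.

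Then $p_x<\theta_0$, and $p_y<\theta_{\lambda(xy)}$ for every edge $xy$ of $P$. As $P$ is induced in $H$, every client with a neighbor in $V_x$ lies in a block $V_y$ with $xy\in E(P)$. Such a client has at most $d_{\lambda(xy)}$ neighbors in $V_x$. The edges of $P$ at $x$ have distinct labels, so the expected number of dominated vertices in $V_x$ is at most
\[
\E Z_x+\sum_{y:\,xy\in E(P)}d_{\lambda(xy)}\,\E Z_y
<\Bigl(\theta_0+\sum_{\ell=1}^{L}d_\ell\theta_\ell\Bigr)N
=\frac{\chi N}{K^2}\le\frac NK .
\]
Hence some vertex of $V_x$ is dominated with probability less than $1/K$. Thus (b) holds.

\medskip
In both cases $I$ is an MIS of $G[C]$ with probability less than $1/K$. This proves the statement for Client MIS, and Claim \ref{clm:reduction} gives the one for Sub-graph MIS. Finally, $G$ is not $(\chi-1)$-colorable, since otherwise Theorem \ref{thm:upper} would solve Client MIS on $G$ in $\chi-2$ rounds. So its chromatic number is $\chi$.
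\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:exact}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all integers $2\le\chi\le c\sqrt{\log n/\log\log n}$. On some connected $n$-vertex network of chromatic number $\chi$, the optimal number of rounds with private randomness and success probability at least $1/2$ is exactly $\chi-1$ for Client MIS and exactly $\chi-2$ for Sub-graph MIS. For deterministic algorithms the same holds for $2\le\chi\le c\log n/\log\log n$.
\end{corollary}

\begin{proof}
Take the network of Theorem \ref{thm:main} with $K=\chi$, or that of Theorem \ref{thm:det} in the deterministic case. Connect its components in a chain by new paths of length $2\chi$. If $c$ is small enough, the result has at most $n$ vertices, and we attach a pendant path to reach exactly $n$. This creates no cycle, so the chromatic number is unchanged. Distances within an old component are unchanged, and different old components are at distance at least $2\chi$.

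Hence an algorithm with at most $\chi-2$ rounds, restricted to client sets of old vertices, is a $(\chi-2)$-local procedure on the old network. Both lower bounds use nothing else, so they carry over. The upper bounds are Theorem \ref{thm:upper}.
\end{proof}

In particular, no algorithm with private randomness solves either problem in $\mathrm{poly}(\log\chi,\log\log n)$ rounds on all networks. Moreover, a \LOCAL{} algorithm that is handed a proper $\chi$-coloring can be run on $(V,E')$ as an algorithm for Sub-graph MIS. So in the same range of $\chi$, converting a given $\chi$-coloring into an MIS takes at least $\chi-2$ rounds in \LOCAL{} with private randomness.

Lemma 5.6 of \cite{AAPR} generalizes the schedule to a cover of the network by $k$ sets, each of which can be handled in $t$ rounds, and gives the bound $tk+k-1$. For client instances this expression cannot be lowered either.

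\begin{corollary}
Let $t\ge0$ and $k\ge2$. There is a network whose vertices can be partitioned into $k$ sets, each inducing a network on which Client MIS is solvable deterministically in $t$ rounds, but on which Client MIS needs $tk+k-1$ rounds, even with private randomness and success probability $1/2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $K=\chi=k(t+1)$, and let each set consist of $t+1$ color classes. Theorem \ref{thm:upper} applies to each set.
\end{proof}

\begin{remark}\label{rem:size}
Ghaffari's algorithm \cite{Gha} uses private randomness, always outputs an independent set, and dominates each vertex with probability $1/2$ within $O(\log\Delta)$ rounds. So every network with the property in Theorem \ref{thm:main} has maximum degree $2^{\Omega(\chi)}$. For $K=\chi$, our degree is thus optimal up to a factor $O(\log\chi)$ in the exponent. We do not know whether the number of vertices can be reduced to $2^{O(\chi\log\chi)}$.
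\end{remark}

\section{MIS with Shared Randomness}\label{sec:shared}

Call an algorithm for client instances \emph{$\delta$-dominating} if, on every instance, it always outputs an independent set of clients and dominates each client with probability at least $\delta$. On the network of Theorem \ref{thm:main} with $K=\chi$, every $(1/\chi)$-dominating algorithm with private randomness needs $\chi-1$ rounds. With shared randomness it needs none: pick a color uniformly at random and output the clients of that color. So the theorem fails without property (L2).

The gap remains exponential for constant $\delta$. The algorithm below is the familiar degree-halving scheme (see, e.g., \cite{BEPS}), except that it marks and counts colors instead of vertices.

\begin{theorem}\label{thm:shared}
Let $\chi\ge2$, $J=\lceil\log_2\chi\rceil$ and $0<\epsilon\le1/2$. On every $\chi$-colorable network there is a $(1-\epsilon)$-dominating algorithm with shared randomness that takes $O(J\log(J/\epsilon))$ rounds.
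\end{theorem}

\begin{proof}
\textbf{Preprocessing Stage.} Store a proper $\chi$-coloring.

\textbf{Online Stage.} Initially all clients are \emph{live}. For a live vertex $v$, let $c(v)$ be the number of distinct colors on its live neighbors. For $i=J,J-1,\dots,1$, phase $i$ repeats the following step $s=\lceil16\ln(J/\epsilon)\rceil$ times.
\begin{itemize}
\item Using the shared coins, mark each color independently with probability $q=2^{-i}$. A live vertex joins the output if its color is marked and no live neighbor has a marked color. The vertices that join, and their neighbors, cease to be live.
\end{itemize}
At the end of phase $i$, every live vertex with $c(v)\ge2^{i-1}$ \emph{gives up} and ceases to be live. After phase $1$, all live vertices join the output.

\textbf{Correctness.} The values $c(v)$ never increase, and throughout phase $i$ every live vertex has $c(v)<2^i$. After phase $1$ no two live vertices are adjacent. A live vertex never has a neighbor in the output, and two neighbors never join in the same step. So the output is independent, and it dominates every client that does not give up.

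Consider a step of phase $i$ at whose start $v$ is live and $c(v)\ge2^{i-1}$. Choose a set $U$ of $2^{i-1}$ live neighbors of $v$ with distinct colors. For $u\in U$, consider the event that the color of $u$ is marked, while the other colors on $U$ and the colors on the live neighbors of $u$ are not. The coloring is proper, so the color of $u$ is not among the latter. At most $3/(2q)$ colors are required to be unmarked, and $q\le1/2$, so the event has probability at least $q(1-q)^{3/(2q)}\ge q/8$.

These events are disjoint, and each makes a neighbor of $v$ join. So, whatever happened earlier, $v$ is dominated in this step with probability at least $2^{i-1}q/8=1/16$. It follows that $v$ gives up in phase $i$ with probability at most $(15/16)^s\le\epsilon/J$. A union bound over the $J$ phases finishes the argument.

\textbf{Round Complexity.} There are $Js$ steps, each taking $O(1)$ rounds.
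\end{proof}

Theorem \ref{thm:shared} does not give a comparably fast algorithm that dominates all clients at once with high probability. For that task a short shared string does not help. If an algorithm uses $b$ shared bits and fails with probability at most $2^{-b-1}$, then fixing these bits gives an algorithm with private randomness that fails with probability at most $1/2$, and Corollary \ref{cor:exact} applies. We leave open whether Corollary \ref{cor:exact} holds, with success probability $1-1/n$, for an unlimited amount of shared randomness.

\end{document}
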